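# The Least Perplexed Copier Gets One Bit in Four Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity is widely used to choose between language models. Veličković et al. (2026) showed that a compact decoder-only Transformer which confidently copies one long bitstring must miscopy another, at almost no cost in perplexity. We ask which model their metric, the perplexity of the target along the greedy output, actually prefers. For fixed models on long random bitstrings, we find the exact answer. The least attainable perplexity is $\sqrt2$, and approaching it forces token accuracy to approach $3/4$. At accuracy $a\ge3/4$, the least attainable perplexity is $2^{2a-1}$, which *increases* with $a$. We extend this frontier to every vocabulary size. For bitstrings, we also determine the frontier with sliding-window layers, which has the same optimum. Finally, the ranking stays reversed under teacher forcing: every dot-product Transformer whose accuracy tends to one eventually loses to a single averaging head whose accuracy tends to chance.

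## 1. Introduction

Perplexity is the exponential of the average negative log-probability that a model assigns to the correct tokens. It mixes correctness with confidence, so it can rank a worse predictor above a better one.

Veličković et al. (2026) made this precise on the bitstring copy task, for Transformers with compact position embeddings (CPE). They exhibit individual mistakes that perplexity overlooks. They also compare hypothetical models along iso-perplexity curves, treating accuracy and confidence as free parameters. The architecture, however, ties these parameters together. This suggests a question:

*Which combinations of accuracy and perplexity can a CPE Transformer attain, and how accurate is the one that perplexity likes best?*

The best model turns out to be easy to describe. At odd steps it is almost undecided, and it breaks the tie in favour of the *next* target bit. At even steps it confidently repeats what it has just written.

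| step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| target | 0 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| greedy output (errors in bold) | **1** | 1 | 1 | 1 | **0** | 0 | 0 | 0 |
| approximate probability of target | ½ | 1 | ½ | 1 | ½ | 1 | ½ | 1 |

Its accuracy is $3/4$ and its perplexity is about $\sqrt2$. No depth, width or compact positional encoding does better on long strings, while every correct copier has perplexity at least $2-o(1)$.

Our contributions, all for a fixed model as the length grows, are as follows:

1. For a vocabulary of size $m$, we prove that base-$m$ log-perplexity is at least $\max\{\kappa,1/2\}$, where $\kappa$ is the chance-corrected accuracy. This holds on all but an exponentially small fraction of strings, and it is tight for every $\kappa\in[1/2,1]$ (Theorem 3.4 and Proposition 3.6).
2. For bitstrings and models that also have sliding-window layers, we determine the least perplexity at *every* accuracy (Theorem 4.1). With or without such layers, near-optimal perplexity forces accuracy near $3/4$ (Corollary 4.2).
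3. For the usual teacher-forced loss, we bound a dot-product Transformer's advantage over a fair coin in terms of its *error rate*. Consequently, one fixed chance-level model eventually beats every accurate one (Theorem 5.1 and Corollary 5.2).

## 2. Related work

**Perplexity and accuracy.** Likelihood is known to disagree with sample quality (Theis et al., 2016) and with long-context performance (Fang et al., 2025). Our task, model class and metric come from Veličković et al. (2026), who build on Barbero et al. (2024) and on the continuity theorem of Pasten et al. (2025). They show that perplexity can tolerate an error. We show that minimising it requires errors on a constant fraction of tokens, and we determine that fraction.

**Correct but unconfident Transformers.** Hahn (2020) proved that the cross-entropy of soft attention on PARITY tends to chance level. Chiang and Cholak (2022) showed that this is compatible with perfect accuracy. The perfect-accuracy endpoint of our frontier is the copying analogue of these results; our contribution is the rest of the curve. Recent work on copying (Meyer et al., 2026; Wen et al., 2026; Guo et al., 2026) studies when exact copies can be produced, under various assumptions on precision and positional encoding.

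**Conditioning on one's own outputs.** Huszár (2015) showed that scheduled sampling, which scores targets after self-generated prefixes, is an inconsistent way to learn a distribution. Our effect is different. The target is determined by the prompt, and an unconstrained model would minimise the metric by copying confidently.

**Signalling through mistakes.** In online matching pennies, an informed player errs deliberately to tell a partner about the future (Gossner et al., 2003; 2006). Announcing the next bit on alternate rounds is an elementary strategy in that game. Our Lemma 3.3 is a counting version of the information constraints in that work and in Cuff and Zhao (2011). The codes in Section 4 come from steganography (Crandall, 1998; Galand and Kabatiansky, 2003).

**Approximating attention.** Blumer et al. (2026) describe a Transformer with a frozen global cache as a Markov chain on recent tokens. Lemma 3.1 is a worst-case counting statement in the same spirit. Its proof subsamples the cache, as in work on attention coresets (Liberty et al., 2026; Chen et al., 2026). Section 5 uses the polynomial method of Alman and Song (2023), and an influence recursion of the kind in Hahn (2020) and Xiang (2026).

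## 3. Log-perplexity cannot fall below chance-corrected accuracy

### 3.1. Preliminaries

Let $A$ be an alphabet of $m\ge2$ symbols, and let $\Sigma=A\cup\{\mathtt{|}\}$. In the **copy task**, the model is given $\mathbf x\mathtt{|}$ with $\mathbf x\in A^N$, and should output $\mathbf x$. Throughout, $\log$ and entropies have base $m$, $\ln$ is the natural logarithm, and $\|\cdot\|$ is the maximum norm.

We use the model of Pasten et al. (2025), in exact arithmetic. A **CPE Transformer** embeds symbol $\sigma$ at position $i$ as a vector $\mathrm{emb}(\sigma,i)$ in a fixed compact subset of $\mathbb R^d$. It then applies finitely many layers

$$
\mathbf h_i'=F\left(\frac{\sum_{j\le i}w(\mathbf h_i,\mathbf h_j,p(i,j))\,v(\mathbf h_j)}{\sum_{j\le i}w(\mathbf h_i,\mathbf h_j,p(i,j))},\ \mathbf h_i\right).\tag{1}
$$

Each layer has its own continuous maps $F$, $v$ and $w>0$, and its own bounded positional encoding $p$. Several heads can be simulated by several layers.

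The output $T(\mathbf u)$ is a softmax over $A$ of continuous logits of the last state. If a model also puts mass on $\mathtt{|}$, renormalising preserves its greedy choices in $A$ and lowers its perplexity, so our lower bounds still apply.

A **hybrid Transformer** may also have *local* layers. In these, the sums in (1) are restricted to $i-\omega<j\le i$ for a fixed width $\omega$. Its *reach* is $W=1+\sum(\omega-1)$, summed over the local layers. CPE Transformers are thus hybrid Transformers of reach $1$.

Let $\mathbf o\in A^N$ be the greedy output, so $o_k$ maximises $T(\mathbf x\mathtt{|}\mathbf o_{<k})$, with any fixed rule for ties. Following Veličković et al. (2026), define

$$
\ell_k=-\log T(\mathbf x\mathtt{|}\mathbf o_{<k})(x_k),\qquad \mathrm{pplx}_T(\mathbf x)=\frac1N\sum_{k=1}^N\ell_k .
$$

The perplexity itself is $m^{\mathrm{pplx}}$, so uniform guessing has $\mathrm{pplx}=1$. Accuracy and chance-corrected accuracy are

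$$
\mathrm{acc}_T(\mathbf x)=\frac{\#\{k:o_k=x_k\}}N,\qquad \kappa_T(\mathbf x)=1-\frac m{m-1}\bigl(1-\mathrm{acc}_T(\mathbf x)\bigr).
$$

A property holds for **almost every string** if, for some $c>0$ and all large $N$, it fails on at most an $e^{-cN}$ fraction of $A^N$. A pair $(a,L)$ is **attainable** in a class of models if, for every $\xi>0$, some model in the class has $|\mathrm{acc}_T-a|\le\xi$ and $|\mathrm{pplx}_T-L|\le\xi$ on almost every string.

### 3.2. Lower bounds under greedy decoding

Changing one prompt symbol can flip a near-tie and thereby change the entire greedy output. Continuity alone is therefore not enough, and we need an approximation that is valid along *every* continuation.

A *table* of reach $W$ is a sequence $Q=(Q_1,\dots,Q_N)$, where $Q_k(\mathbf y_{<k})$ is a distribution on $A$ that depends only on the last $W$ symbols of $\mathbf y_{<k}$. A table does not see the prompt.

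**Lemma 3.1 (Few tables suffice).** *Let $T$ be a hybrid Transformer of reach $W$, and let $\eta>0$. There are $C,\varepsilon>0$ with the following property. For every $N\ge2$ there is a family $\mathcal Q_N$ of at most $\exp(C\ln^3N)$ tables of reach $W$, with all probabilities at least $\varepsilon$, such that for all $\mathbf x,\mathbf y\in A^N$ some $Q\in\mathcal Q_N$ satisfies*

$$
\bigl|\log T(\mathbf x\mathtt{|}\mathbf y_{<k})(s)-\log Q_k(\mathbf y_{<k})(s)\bigr|\le\eta\qquad\text{for all }k\le N,\ s\in A.
$$

The proof is in Appendix A. For each $\mathbf x$, fix such a $Q$ for $\mathbf y=\mathbf o$, and call it *the table of $\mathbf x$*.

The choice of table carries only $o(N)$ bits. Hence, when $W=1$, useful confidence about $x_k$ has to come from a hint in $o_{k-1}$. The next lemma gives the price of such a hint in errors.

**Lemma 3.2 (Price of a hint).** *Let $X',X$ be independent and uniform on $A$. Let $S$ be any $A$-valued random variable on the same space, and let $(q_s)_{s\in A}$ be distributions on $A$. Then*

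$$
\mathbb E[1+\log q_S(X)]\le\frac m{m-1}\Pr(S\ne X').
$$

*Proof.* By Gibbs' inequality, the left side is at most $I(X;S)\le1-H(S\mid X)$.

The function $t\log(mt)$ is convex, is nonpositive on $[0,1/m]$, and equals $1$ at $t=1$. It is therefore at most $\frac m{m-1}(t-\frac1m)_+$ on $[0,1]$. Writing $P_x$ for the law of $S$ given $X=x$, we obtain a reverse Pinsker inequality (cf. Sason and Verdú, 2016):

$$
1-H(P_x)=\sum_sP_x(s)\log(mP_x(s))\le\frac m{m-1}\sum_s\Bigl(P_x(s)-\frac1m\Bigr)_+ .
$$

The last sum is the total variation distance from $P_x$ to the uniform law. Since $X'$ is uniform given $X=x$, this distance is at most $\Pr(S\neq X'\mid X=x)$. Now average over $x$. ∎

A hint also has a price in perplexity, because the model can only write one when it is undecided. Define the set of near-maximisers

$$
\mathcal B_k(\mathbf y_{<k})=\Bigl\{s:\log Q_k(\mathbf y_{<k})(s)\ge\max_{s'}\log Q_k(\mathbf y_{<k})(s')-2\eta\Bigr\}.
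$$

For the table of $\mathbf x$, Lemma 3.1 gives $o_k\in\mathcal B_k(\mathbf o_{<k})$. Put $r_k=|\mathcal B_k(\mathbf o_{<k})|$. The largest entry of $Q_k(\mathbf o_{<k})$ is at most $m^{2\eta}/r_k$, so

$$
\ell_k\ge\log r_k-3\eta.\tag{2}
$$

A *guessing rule* $R$ assigns a distribution $R_k(\mathbf y_{\le k})$ on $A$ to each $k\le N$ and each $\mathbf y_{\le k}\in A^k$.

**Lemma 3.3 (Information passes only through ties).** *For each $N$, fix a list of $e^{o(N)}$ pairs $(Q,R)$, where $Q\in\mathcal Q_N$ and $R$ is a guessing rule. For almost every $\mathbf x$, every listed pair in which $Q$ is the table of $\mathbf x$ satisfies*

$$
\sum_k\log r_k-\sum_k\log R_k(\mathbf o_{\le k})(x_k)\ge(1-\eta)N.\tag{3}
$$

*Proof.* Each listed pair defines

$$
\mu(\mathbf x,\mathbf y)=\prod_{k=1}^N\frac{\mathbb 1[y_k\in\mathcal B_k(\mathbf y_{<k})]}{|\mathcal B_k(\mathbf y_{<k})|}\,R_k(\mathbf y_{\le k})(x_k).
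$$

Summing first over $\mathbf x$, and then over $y_N,\dots,y_1$, shows that $\mu$ is a probability distribution. At most $m^{(1-\eta)N}$ points have mass at least $m^{-(1-\eta)N}$. Discard every $\mathbf x$ that occurs in such a point for some listed pair. This removes at most an $e^{o(N)}m^{-\eta N}$ fraction of strings. For the others, $\mu(\mathbf x,\mathbf o)<m^{-(1-\eta)N}$, which gives (3). ∎

**Theorem 3.4 (Accuracy bounds log-perplexity from below).** *For every CPE Transformer $T$ and every $\xi>0$, almost every string satisfies*

$$
\mathrm{pplx}_T(\mathbf x)\ge\max\{\kappa_T(\mathbf x),\,1/2\}-\xi .
$$

*The bound $\mathrm{pplx}_T(\mathbf x)\ge1/2-\xi$ also holds for hybrid Transformers.*

*Proof.* Take $\eta=\xi/3$. Apply Lemma 3.3 to all $Q\in\mathcal Q_N$, with $R_k(\mathbf y_{\le k})=Q_k(\mathbf y_{<k})$. By (2) and Lemma 3.1, the left side of (3) is at most $\sum_k(2\ell_k+4\eta)$. Hence $\mathrm{pplx}_T(\mathbf x)\ge(1-5\eta)/2\ge1/2-\xi$ for almost every $\mathbf x$.

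Now let $W=1$, and write $Q_k(s)$ for the distribution after previous symbol $s$. For a fixed table $Q$ and $k\ge2$, set

$$
\psi_k(\mathbf x)=\max_{s\in A}\Bigl\{1+\log Q_k(s)(x_k)-\frac m{m-1}\mathbb 1[s\ne x_{k-1}]\Bigr\}.
$$

For uniform $\mathbf x$, Lemma 3.2 with $S$ a maximiser gives $\mathbb E\psi_k\le0$. Each $\psi_k$ lies in $[1+\log\varepsilon,1]$, and each symbol of $\mathbf x$ affects at most two of them. McDiarmid's inequality gives $\Pr(\sum_k\psi_k>\eta N)\le e^{-cN}$, with $c>0$ independent of $Q$ and $N$. By a union bound, almost every $\mathbf x$ has $\sum_k\psi_k\le\eta N$ for all $Q\in\mathcal Q_N$ simultaneously.

For such an $\mathbf x$, use its own table and take $s=o_{k-1}$:

$$
1-\ell_k-\eta-\frac m{m-1}\mathbb 1[o_{k-1}\ne x_{k-1}]\le\psi_k(\mathbf x).
$$

Summing over $k\ge2$ and using $1-\ell_1\le1$ gives $\kappa_T(\mathbf x)-\mathrm{pplx}_T(\mathbf x)\le2\eta+1/N$. This is at most $\xi$ for large $N$. ∎

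### 3.3. Matching constructions

Compactness limits what a model can say confidently, but it does not limit how the model breaks ties. Write $\mathbf 1_s$ for the one-hot vector of $s$.

**Lemma 3.5 (Ties can be broken arbitrarily).** *Fix a period $P$ and $W\in\{1,P\}$. Suppose $\mathbf z(\mathbf u)\in\mathbb R^A$ depends only on $|\mathbf u|\bmod P$ and the last $W$ symbols of $\mathbf u$. Let $f:\Sigma^+\to A$ be arbitrary. Then some hybrid Transformer has logits*

$$
\mathbf z(\mathbf u)+\tau_n\mathbf 1_{f(\mathbf u)},\qquad\tau_n=\frac{(m+1)^{-n}}{n},
$$

*on every input $\mathbf u$ of length $n\ge W$. If $W=1$, it can be a one-layer CPE Transformer with uniform attention and Lipschitz maps.*

The proof is in Appendix B. That appendix also gives an explicit two-layer version of the next construction, with only polynomially small margins.

**Proposition 3.6 (Hint and echo).** *For every $\kappa\in[1/2,1]$, CPE Transformers attain chance-corrected accuracy $\kappa$ together with log-perplexity $\kappa$. For $\kappa=1$, a single model does so while copying every string correctly.*

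*Proof.* It suffices to treat rational $\alpha=1-\kappa\le1/2$. Choose $P$ with $\alpha P$ an integer. Mark $\alpha P$ disjoint pairs of consecutive residues modulo $P$ as (*hint*, *echo*), and mark the others *plain*. Step $k$ has the type of its input length $N+k$. Fix $\Lambda>0$ and apply Lemma 3.5 with $W=1$ as follows.

- At a plain step, $\mathbf z=0$ and $f=x_k$.
- At a hint step, $\mathbf z=0$ and $f=x_{k+1}$.
- At an echo step, $\mathbf z=\Lambda\mathbf 1_{o_{k-1}}$ and $f=o_{k-1}$.

Unspecified values are chosen arbitrarily. They matter only for an initial echo or a final hint, and so change the scores by $O(1/N)$.

Plain and hint steps have loss $1+o(1)$. Echo steps have loss $\gamma_\Lambda+o(1)$, where $\gamma_\Lambda=\log(1+(m-1)e^{-\Lambda})$. Thus $\mathrm{pplx}_T\to1-\alpha+\alpha\gamma_\Lambda$ uniformly in $\mathbf x$, and $\gamma_\Lambda$ is arbitrarily small for large $\Lambda$.

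Plain and echo steps are correct. A hint step is wrong exactly when $x_k\ne x_{k+1}$. These events are independent, each with probability $1-1/m$. By Hoeffding's inequality, $\kappa_T$ is within any fixed $\xi>0$ of $1-\alpha$ on almost every string. When $\alpha=0$, all steps are plain and there are no errors. ∎

### 3.4. Implications for model selection

Theorem 3.4 and Proposition 3.6 together give the frontier.

**Corollary 3.7 (The frontier).** *For CPE Transformers, the least attainable perplexity is $\sqrt m$. At each accuracy $a\ge\frac{m+1}{2m}$, the least attainable perplexity is*

$$
m^{(ma-1)/(m-1)}.
$$

This increases strictly from $\sqrt m$ to $m$. With a large vocabulary, a perplexity-optimal model gets at most about half of its tokens right, and a perfect copier scores no better than uniform guessing.

**Remark 3.8 (Other prompts do not help).** The proof of Lemma 3.1 uses nothing about the prompt except its length. A union over prompt lengths therefore extends Theorem 3.4: for almost every target $\mathbf x$, it holds simultaneously for all prompts whose length is bounded by a fixed polynomial in $N$. This includes any scratchpad of such length written before the answer.

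## 4. An analytic view into sliding windows

Many deployed models interleave local and global attention. A local layer can read several recent outputs at once, so a hint can be spread over a block and cost fewer errors. We now determine how much this helps, for $m=2$.

### 4.1. The frontier at every accuracy

Write $L=\mathrm{pplx}_T(\mathbf x)$ and $D=1-\mathrm{acc}_T(\mathbf x)$, and let $H_2$ be the binary entropy. Every error costs at least one bit, so $D\le L$.

**Theorem 4.1 (Hybrid frontier).** *For every hybrid Transformer and every $\xi>0$, almost every bitstring satisfies*

$$
L\,\bigl(1+H_2(D/L)\bigr)\ge1-\xi.\tag{4}
$$

*Conversely, for every $\rho\in[0,1]$, hybrid Transformers attain*

$$
D=\frac{\rho}{1+H_2(\rho)},\qquad L=\frac1{1+H_2(\rho)}.\tag{5}
$$

The left side of (4) is strictly increasing in $L$, and it equals $1$ on the curve (5). Along that curve, $D$ takes every value in $[0,1]$. Hence (5) gives the least attainable log-perplexity at every accuracy.

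*Proof.* **Lower bound.** Let $g(s,t)=(s+t)H_2(s/(s+t))$ for $s,t\ge0$, with $g(0,0)=0$. This function is continuous, concave, homogeneous of degree one, and nondecreasing in each argument.

For each $Q\in\mathcal Q_N$ and each fraction $\rho\in[0,1]$ with denominator at most $N$, define a guessing rule as follows. If $|\mathcal B_k(\mathbf y_{<k})|=1$, it uses $Q_k(\mathbf y_{<k})$. Otherwise it gives probability $1-\rho$ to $y_k$ and $\rho$ to the other bit. There are $e^{o(N)}$ such pairs, so Lemma 3.3 applies.

Call step $k$ *tied* if $r_k=2$. Suppose $s$ tied steps are wrong and $t$ tied steps are correct. Choose $\rho=s/(s+t)$, or any listed value if $s+t=0$. Then (3) and Lemma 3.1 give

$$
(s+t)+g(s,t)+\sum_{k:\,r_k=1}(\ell_k+\eta)\ge(1-\eta)N .
$$

By (2), every tied step has $\ell_k\ge1-3\eta$. Therefore

$$
(s+t)+\sum_{k:\,r_k=1}\ell_k\le N(L+3\eta).
$$

Counting the loss on wrong steps and on correct tied steps gives $NL\ge ND+t(1-3\eta)$. Hence $t\le N(L-D+3\eta)$, and clearly $s\le ND$. Combining these bounds,

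$$
L+g(D,\,L-D+3\eta)\ge1-5\eta .
$$

If $L\ge1$, then (4) is immediate. Otherwise, (4) follows from uniform continuity of $g$ on $[0,2]^2$, once $\eta$ is small enough in terms of $\xi$.

**Construction.** By continuity, we may assume $0<\rho<1$. For large $b$, put

$$
M=\binom b{\lfloor\rho b\rfloor},\qquad c=\Bigl\lfloor\log_2\frac M{2b}\Bigr\rfloor .
$$

Then $1\le c\le b$, and $c/b\to H_2(\rho)$ as $b\to\infty$.

There is a map $\mathrm{dec}:\{0,1\}^b\to\{0,1\}^c$ with this property: for all $\mathbf u\in\{0,1\}^b$ and $\mathbf v\in\{0,1\}^c$, some $\mathbf u'$ at Hamming distance exactly $\lfloor\rho b\rfloor$ from $\mathbf u$ has $\mathrm{dec}(\mathbf u')=\mathbf v$. Indeed, a uniformly random map fails with probability at most

$$
2^{b+c}(1-2^{-c})^M\le4^be^{-2b}<1.
$$

Apply Lemma 3.5 with $W=P=b+c$, grouping steps into blocks by input length modulo $P$. Consider a complete block with target $\mathbf u\mathbf v$.

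- For the first $b$ steps, set $\mathbf z=0$ and let $f$ spell out a fixed choice of $\mathbf u'$.
- For the last $c$ steps, let $f$ be the appropriate bit of $\mathrm{dec}(\mathbf u')$, and set $\mathbf z=\Lambda\mathbf 1_f$. This $\mathbf z$ depends only on the phase and the last $P$ symbols.

Each complete block has $\lfloor\rho b\rfloor$ errors and total loss $b+c\gamma_\Lambda+o(1)$. At most two blocks are incomplete. Taking $b$ and $\Lambda$ large gives (5), uniformly over all long strings. ∎

### 4.2. Where is the optimum?

**Corollary 4.2 (One bit in four).** *Fix a CPE or hybrid Transformer and $0<\delta\le1/2$. For almost every bitstring,*

$$
\mathrm{pplx}_T(\mathbf x)\le\tfrac12+\delta\quad\Longrightarrow\quad\bigl|\mathrm{acc}_T(\mathbf x)-\tfrac34\bigr|\le2\sqrt\delta .
$$

*For all large $N$, the same implication holds for the averages of the two scores over $\{0,1\}^N$.*

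*Proof.* Use (4) with $\xi=\delta$, together with $H_2(\rho)\le1-2(\rho-\frac12)^2$. This gives

$$
\frac{2(D-L/2)^2}{L}\le2L-1+\delta .
$$

In particular, $L\ge(1-\delta)/2$. If also $L\le\frac12+\delta\le1$, then $(D-L/2)^2\le3\delta/2$. Thus $|D-\frac14|\le\sqrt{3\delta/2}+\delta/2\le2\sqrt\delta$.

The left side of (4) equals $L+g(D,L-D)$, which is nonnegative and concave in $(D,L)$. Apply Theorem 4.1 with $\xi=\delta/2$, followed by Jensen's inequality. For large $N$ the averages then satisfy (4) with $\xi=\delta$, and the same calculation applies. ∎

The least attainable perplexities on bitstrings are shown below. Windows lower the curve between its endpoints, but move neither endpoint.

| accuracy | 75% | 90% | 95% | 99% | 100% |
|---|---|---|---|---|---|
| global attention only | $\sqrt2$ | 1.74 | 1.87 | 1.97 | 2 |
| with sliding windows | $\sqrt2$ | 1.52 | 1.67 | 1.89 | 2 |

## 5. Does teacher forcing restore the right order?

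Teacher forcing replaces $\mathbf o_{<k}$ by $\mathbf x_{<k}$, which removes the hints. For standard attention the ranking is nevertheless still reversed, at a smaller scale.

Call a CPE Transformer a **dot-product Transformer** if its attention weights are

$$
\exp\langle O_i\,\mathrm{qry}(\mathbf h_i),\,O_j\,\mathrm{key}(\mathbf h_j)\rangle
$$

for orthogonal matrices $O_i$, and if $\mathrm{qry}$, $\mathrm{key}$, $v$, $F$ and the logit map are locally Lipschitz. This covers global softmax attention with RoPE, bounded absolute encodings or no encoding. It allows the usual MLPs, and normalisation with a positive stabiliser.

Write bits as $\pm1$, and let $\mathbf x$ be uniform. Let $z_k(\mathbf x)$ be the natural log-odds of $+1$ on input $\mathbf x\mathtt{|}\mathbf x_{<k}$. The teacher-forced loss is

$$
\mathcal L_N(T)=\frac1N\sum_{k=1}^N\mathbb E\ln\bigl(1+e^{-x_kz_k}\bigr).
$$

Let $\mathrm{err}_N(T)$ be the expected fraction of these $N$ inputs on which the greedy prediction differs from $x_k$. We will use

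$$
\ln2-\frac t2\le\ln(1+e^{-t})\le\ln2-\frac t2+\frac{t^2}8,\tag{6}
$$

which follows from $\ln(1+e^{-t})=\ln2-t/2+\ln\cosh(t/2)$.

**Theorem 5.1 (Beating a coin requires errors).** *For every dot-product Transformer $T$ there is $C$ such that, for all large $N$,*

$$
\mathcal L_N(T)\ge\ln2-\frac CN\sqrt{\mathrm{err}_N(T)+\frac{(\ln N)^C}N}.
$$

The proof is in Appendix C. For comparison, let $T_{\rm avg}$ be the single uniform head whose log-odds are the mean of all visible tokens, counting $\mathtt{|}$ as $0$.

**Corollary 5.2 (A chance-level model beats every accurate one).** *We have $\mathrm{err}_N(T_{\rm avg})\to1/2$. Yet every dot-product Transformer $T$ with $\mathrm{err}_N(T)\to0$ satisfies $\mathcal L_N(T)>\mathcal L_N(T_{\rm avg})$ for all large $N$.*

*Proof.* For $T_{\rm avg}$, we have $(N+k)z_k=2\sum_{j<k}x_j+\sum_{j\ge k}x_j$. Hence

$$
\mathbb E[x_kz_k]=\frac1{N+k},\qquad\mathbb E[z_k^2]=\frac{N+3k-3}{(N+k)^2}\le\frac2{N+k}.
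$$

By (6), $\mathcal L_N(T_{\rm avg})\le\ln2-1/(8N)$. Theorem 5.1 gives $\mathcal L_N(T)\ge\ln2-o(1/N)$.

The prediction of $T_{\rm avg}$ depends on $x_k$ only if the other terms of the sum total at most $1$ in absolute value. By the central limit theorem this has probability $o(1)$, uniformly in $k$. So its error rate tends to $1/2$. ∎

The corollary covers every dot-product Transformer that greedily copies a fraction $1-o(1)$ of all strings, since an exact copy has no teacher-forced errors. Such models exist by Proposition 3.6.

## 6. Conclusions

On long random copies, a compact Transformer cannot read an individual prompt symbol confidently, but it can read its own latest output. Perplexity along the greedy output therefore rewards a model for writing symbols too early, where they are often wrong. At the optimum for bitstrings, perplexity is $\sqrt2$ and one bit in four is wrong. Every further gain in accuracy raises the best attainable perplexity.

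These results fix the model and let the length grow, and the required length may be very large. The constructions rely on greedy decoding of vanishing margins, and we make no claim that training finds them. Under teacher forcing, the gap we guarantee is only of order $1/N$. For purely global attention, we have not determined the curve below accuracy $(m+1)/(2m)$; those models cannot improve on the optimum in either score.

## A. Proof of Lemma 3.1

For $\mathbf u\in\Sigma^n$, let $c_i(\mathbf u)$ be the last $W$ symbols of $\mathbf u_{\le i}$, or all of them if $i<W$. Here $W$ is the reach of the layers applied so far. We prove the following by induction on depth.

**Claim.** *All states at this depth lie in a compact set $K$, independent of $n$. For every $\delta>0$ and $n\ge2$, there are $\exp(O(\ln^3n))$ maps $\Theta(i,c)$ with values in $K$, such that for every $\mathbf u\in\Sigma^n$ one of them satisfies*

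$$
\|\mathbf h_i(\mathbf u)-\Theta(i,c_i(\mathbf u))\|\le\delta\qquad\text{for all }i\le n.
$$

*The implied constant depends only on $T$ and $\delta$.*

At depth zero, the embedding itself is the only map needed.

**Reduction.** For the next layer, define

$$
\phi(\mathbf h,\mathbf h',p)=w(\mathbf h,\mathbf h',p)\,(1,v(\mathbf h'))\in\mathbb R^{1+d}.
$$

Restrict the states to $K$, and $p$ to the closure of the range of the positional encoding. There $\phi$ is uniformly continuous and bounded in norm by some $B$. Its first coordinate is at least some $\beta>0$.

Let $\Phi_i$ be the average of $\phi(\mathbf h_i,\mathbf h_j,p(i,j))$ over the positions $j$ visible from $i$. The new state is $F(\mathrm{ratio}(\Phi_i),\mathbf h_i)$, where $\mathrm{ratio}(t,\mathbf v)=\mathbf v/t$.

The ratio of any nonzero nonnegative combination of values of $\phi$ lies in $\mathrm{conv}\,v(K)$. So the new states, and all the approximations below, lie in the compact set $K'=F(\mathrm{conv}\,v(K)\times K)$.

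The ratio is Lipschitz on bounded sets with $t\ge\beta/2$, and $F$ is uniformly continuous on $\mathrm{conv}\,v(K)\times K$. It therefore suffices to approximate $\mathbf h_i$ and $\Phi_i$ within an arbitrarily small fixed $\zeta>0$.

Choose $\delta\le\zeta$ so that moving both state arguments by at most $\delta$ changes $\phi$ by at most $\zeta/2$. Given $\mathbf u$, take $\Theta$ from the induction hypothesis, and put

$$
\hat{\mathbf h}_j=\Theta(j,c_j(\mathbf u)),\qquad\hat\phi_{ij}=\phi(\hat{\mathbf h}_i,\hat{\mathbf h}_j,p(i,j)).
$$

The average of $\hat\phi_{ij}$ over visible $j$ is within $\zeta/2$ of $\Phi_i$.

**Local layer.** This average is determined by $\Theta$, $i$ and the last $W+\omega-1$ symbols. Each old map gives one new map, as required.

**Global layer.** Let $t=\lceil C_1\ln n\rceil$, with $C_1$ chosen below. Include each $j\le n$ in a set $S$ independently with probability $\pi_j=\min(1,t/j)$, and define

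$$
\hat\Phi_i=\frac1i\sum_{j\in S,\ j\le i}\frac{\hat\phi_{ij}}{\pi_j}.
$$

Its expectation is $\frac1i\sum_{j\le i}\hat\phi_{ij}$, and it equals its expectation when $i\le t$.

For $i>t$ and $j\le i$, we have $1/\pi_j\le i/t$. Each coordinate of $\hat\Phi_i$ is thus a sum of independent terms bounded by $B/t$, with total variance at most $B^2/t$. By Bernstein's inequality, it deviates from its mean by more than $\zeta/2$ with probability at most $2e^{-c_1t}$, where $c_1=c_1(B,\zeta)>0$.

Choose $C_1$ so that $2n(d+1)e^{-c_1t}<1/2$ for all $n\ge2$. Since $\mathbb E|S|\le t(1+\ln n)$, Markov's inequality gives $|S|\le2t(1+\ln n)$ with probability at least $1/2$. Hence some outcome $S$, which necessarily contains $1$, has size $O(\ln^2n)$ and satisfies $\|\hat\Phi_i-\Phi_i\|\le\zeta$ for every $i$.

Record this $S$ and the contexts $c_j(\mathbf u)$ for $j\in S$. There are $\exp(O(\ln^3n))$ possible records. Given $\Theta$ and the record, $\hat\Phi_i$ depends only on $i$ and $c_i(\mathbf u)$. The same formula, with query $\Theta(i,c)$, defines it for every context $c$, and it is nonzero because $1\in S$. Applying the ratio and $F$ gives the new map. This proves the claim.

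**Output.** The log-softmax of the logits is bounded and uniformly continuous on the final compact set. Boundedness supplies $\varepsilon$. Uniform continuity turns a sufficiently small state error into a log-probability error of at most $\eta$.

Apply the claim to $\mathbf u=\mathbf x\mathtt{|}\mathbf y_{<N}$, which has length $2N$. Also record the last $W$ symbols of $\mathbf x\mathtt{|}$, at the cost of a constant factor in the count. Then $c_{N+k}(\mathbf u)$ is determined by this record, $k$ and the last $W$ symbols of $\mathbf y_{<k}$. The resulting output distributions form the required tables. ∎

## B. Proof of Lemma 3.5

Number the symbols of $\Sigma$ by $\nu(\sigma)\in\{0,\dots,m\}$. Let $\mathrm{emb}(\sigma,i)$ consist of $1/i$, the number $\nu(\sigma)(m+1)^{-i}$, and the one-hot vector of $(\sigma,i\bmod P)$. This embedding is bounded.

One uniform global layer gives the last position access to

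$$
\chi(\mathbf u)=\Bigl(\frac1n,\ \frac1n\sum_{j\le n}\nu(u_j)(m+1)^{-j}\Bigr).
$$

Suppose $\mathbf u\ne\mathbf u'$ and $n=|\mathbf u|\le|\mathbf u'|$. If the lengths agree, the second coordinates differ by at least $\tau_n$. Otherwise, the first coordinates differ by at least $1/(n(n+1))\ge\tau_n$.

Since $\tau_n$ decreases, the map $\chi(\mathbf u)\mapsto\tau_{|\mathbf u|}\mathbf 1_{f(\mathbf u)}$ is well defined and $1$-Lipschitz. By McShane's extension theorem, applied to each coordinate, it extends to a Lipschitz map on $\mathbb R^2$.

It remains to add $\mathbf z$. If $W=1$, then $\mathbf z$ is a linear function of the last position's one-hot vector. If $W=P$, average the one-hot vectors with a uniform local layer of width $P$. Each residue occurs once in the window, so this average and the last one-hot vector determine $\mathbf z(\mathbf u)$. They take finitely many values, so a continuous map interpolates $\mathbf z$. ∎

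**Remark B.1 (An explicit version).** Proposition 3.6 needs neither an extension theorem nor exponentially small margins. At input length $n=N+k$, let $s=1$ for a hint step and $s=0$ otherwise. The symbol wanted at a plain or hint step is at position $j^*=n-N+s$.

Embed $t_j=1/j$, the number $\mathbb 1[u_j=\mathtt{|}]/j$, the step type and the one-hot symbol. A uniform layer computes the mean one-hot symbol $\bar{\mathbf a}$, and $\lambda=1/(n(N+1))$. With $\theta_j=\lambda t_nt_j$, we have

$$
\theta_j(j^*-j)=\lambda t_j-t_n^2t_j+(1+s)\theta_j-\lambda t_n .
$$

So $w=1+\mathrm{ReLU}(\theta_j-|\theta_j(j^*-j)|)$ is a positive, continuous, piecewise polynomial function of the two states, as (1) permits. It equals $1+\theta_{j^*}$ at $j^*$ and $1$ elsewhere.

A second layer with these weights and one-hot values returns a vector $\mathbf a$ with

$$
\mathbf a-\bar{\mathbf a}=\frac{\theta_{j^*}}{n+\theta_{j^*}}\bigl(\mathbf 1_{x_{j^*}}-\bar{\mathbf a}\bigr)\qquad(j^*\le N).
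$$

This difference tends to zero, and its only positive coordinate is at $x_{j^*}$. That coordinate is at least $n^{-6}/2$, because $\theta_{j^*}\ge n^{-4}$ and the delimiter has mass $1/n$ in $\bar{\mathbf a}$. Restricted to $A$, the difference can therefore replace $\tau_n\mathbf 1_f$. At echo steps, $\Lambda$ dominates it for large $N$.

## C. Proof of Theorem 5.1

Constants $C$ depend only on $T$ and may change from line to line. We take $N$ large. As in Appendix A, all states lie in compact sets and the unnormalised attention weights are bounded away from zero. All maps involved are now Lipschitz on these sets, uniformly in position.

**Step 1: one bit has small influence.** Let $\mathbf x^{(k)}$ be $\mathbf x$ with bit $k$ flipped. The inputs defining $z_k(\mathbf x)$ and $z_k(\mathbf x^{(k)})$ differ only at position $k$.

If $\Delta_i$ is the distance between their states at position $i$, then one layer gives

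$$
\Delta_i'\le C\Bigl(\Delta_i+\frac1i\sum_{j\le i}\Delta_j\Bigr).
$$

At every depth, $\Delta_i=0$ for $i<k$, and $\Delta_k\le C$. Induction on depth gives $\Delta_i\le C/\sqrt{ik}$ for $i>k$, since

$$
\frac1i\Bigl(1+\sum_{k<j\le i}\frac1{\sqrt{jk}}\Bigr)\le\frac3{\sqrt{ik}}.
$$

At the final position $i=N+k$, we obtain

$$
|z_k(\mathbf x)-z_k(\mathbf x^{(k)})|\le\frac C{\sqrt{Nk}}.\tag{7}
$$

**Step 2: a short, very accurate summary of the prompt.** In each layer, later positions see the prompt only through the function

$$
\Psi_{\mathbf x}(\mathbf q)=\sum_{j\le N}e^{\langle\mathbf q,\mathbf k_j\rangle}(1,\mathbf v_j).
$$

Here $\mathbf q$ is the rotated query, and $\mathbf k_j$ and $\mathbf v_j$ are the rotated keys and the values. By causality, $\Psi_{\mathbf x}$ depends only on $\mathbf x$. All these vectors lie in a fixed ball, which we may take to be in $\mathbb R^d$.

Replace the exponential by its Taylor polynomial of degree $J=\lceil\ln N\rceil$. On that ball, this changes $\Psi_{\mathbf x}$ by at most $NC^J/J!\le N^{-3}$.

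The resulting polynomial in $\mathbf q$ has at most $(J+1)^d$ vector coefficients, each of norm at most $CN$. Each monomial is at most $N^C$ in absolute value on the ball. Rounding the coefficients to multiples of $N^{-C'}$, for a large constant $C'$, therefore adds an error of at most $N^{-3}$.

Call two prompts equivalent if their rounded coefficients agree in every layer. The number $\Gamma$ of classes satisfies $\ln\Gamma\le C(\ln N)^{d+1}$. Choose a representative of each class, and let $\mathbf x^*$ be the representative of $\mathbf x$. Then $\|\Psi_{\mathbf x}-\Psi_{\mathbf x^*}\|\le4N^{-3}$ on the ball, in every layer.

Compare the runs on $\mathbf x\mathtt{|}\mathbf y$ and $\mathbf x^*\mathtt{|}\mathbf y$, for any $\mathbf y$ of length less than $N$. Let $\Delta$ be the largest state difference at positions $i>N$. Initially $\Delta=0$.

In each layer, divide the attention sums at position $i$ by $i$. The prompt part $\Psi_{\mathbf x}/i$ is $C$-Lipschitz in the query, and the remaining parts of the two runs differ by at most $C\Delta$. Thus $\Delta'\le C(\Delta+N^{-3})$. As the depth is fixed, the final log-odds differ by at most $CN^{-3}\le N^{-2}$.

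**Step 3: an accurate model rarely has a visible margin.** For each representative $\mathbf r$, let $G_k^{\mathbf r}(\mathbf x_{<k})$ be the log-odds on input $\mathbf r\mathtt{|}\mathbf x_{<k}$. Define

$$
b_k^{\mathbf r}=\mathrm{sign}(G^{\mathbf r}_k)\,\mathbb 1\bigl[|G_k^{\mathbf r}|>N^{-2}\bigr],\qquad M_{\mathbf r}(\mathbf x)=\prod_{k=1}^N\Bigl(1+\frac{b_k^{\mathbf r}x_k}2\Bigr).
$$

For fixed $\mathbf r$, the bet $b_k^{\mathbf r}$ depends only on $\mathbf x_{<k}$, so $\mathbb EM_{\mathbf r}=1$. Jensen's inequality gives

$$
\mathbb E\ln M_{\mathbf x^*}(\mathbf x)\le\ln\sum_{\mathbf r}\mathbb EM_{\mathbf r}=\ln\Gamma .
$$

By Step 2, $|G_k^{\mathbf x^*}(\mathbf x_{<k})-z_k(\mathbf x)|\le N^{-2}$. So a factor of $M_{\mathbf x^*}(\mathbf x)$ equals $1/2$ only if $x_kz_k<0$, which is an error of $T$. The factor equals $3/2$ whenever $x_kz_k>2N^{-2}$.

Writing $p_k=\Pr(x_kz_k>2N^{-2})$, we conclude that

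$$
\ln(3/2)\sum_kp_k\le N\,\mathrm{err}_N(T)\ln2+\ln\Gamma.\tag{8}
$$

**Step 4: combining the bounds.** Flipping bit $k$ preserves the uniform distribution, so

$$
2\,\mathbb E[x_kz_k]=\mathbb E\bigl[x_kz_k(\mathbf x)+(-x_k)z_k(\mathbf x^{(k)})\bigr].
$$

By (7), the bracket is always at most $C/\sqrt{Nk}$. Outside an event of probability at most $2p_k$, each of its two terms is at most $2N^{-2}$. Therefore

$$
\mathbb E[x_kz_k]\le\frac{Cp_k}{\sqrt{Nk}}+\frac2{N^2}.
$$

Since $0\le p_k\le1$ and $t^{-1/2}$ is decreasing,

$$
\sum_k\frac{p_k}{\sqrt k}\le\int_0^{\sum_kp_k}\frac{dt}{\sqrt t}=2\sqrt{\textstyle\sum_kp_k}.
$$

The lower bound in (6) now gives

$$
\ln2-\mathcal L_N(T)\le\frac1{2N}\sum_k\mathbb E[x_kz_k]\le\frac CN\sqrt{\frac1N\sum_kp_k}+\frac1{N^2}.
$$

Substituting (8) and $\ln\Gamma\le C(\ln N)^{d+1}$, and absorbing the last term, proves the theorem. ∎
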